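# Separating Activity from Motion in Dynamic Latent Space Poisson Networks: The Minimax Exponent for Well-Spread Configurations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic latent space model of Jian, Cao and Ward, two nodes interact at a rate set by their constant activity parameters and by the squared distance between their moving positions. We determine how accurately activity can be separated from motion. Consider $n$ nodes with order $N$ events each, where $N\ge(\log n)^2$ and $n$ is at least a fixed positive power of $N$. Suppose that the parameters are bounded, that the trajectories are $s$-Hölder with $0<s\le1$, and that the node of interest always lies in a ball that is well filled with nodes. We prove that the minimax rate for its activity is
$$N^{-1/2}+(nN^2)^{-2s/(4s+1)},$$
up to an arbitrarily small power of $N$ in the second term. When $N\asymp n^\kappa$, the smoothness threshold for root-$N$ estimation is therefore $\kappa/\{4(1+\kappa)\}$, strictly below the classical value $1/4$. The estimator runs in polynomial time and gives asymptotically valid confidence intervals above the threshold. Without the filling condition, root-$N$ estimation can fail for every $s<1/4$.

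## 1 Introduction

A node in a network may interact rarely because it is inactive or because it is far from the others. Latent space models (Hoff et al., 2002) distinguish these explanations by giving each node an activity parameter as well as a position (Krivitsky et al., 2009). The distinction is harder to draw when positions move, since each activity parameter then comes with an unknown curve.

For time-stamped events, Jian, Cao and Ward (2026) added activity parameters to the continuous latent position model of Rastelli and Corneli (2023). Up to a normalizing constant, their dyadic intensities satisfy
$$\log\lambda_{ij}(t)=\beta_i+\beta_j-\|z_i(t)-z_j(t)\|^2. \tag{1.1}$$
Their main theoretical result is that, under non-collinearity conditions, the intensities determine both the activities and the distances. It concerns exact knowledge of every $\lambda_{ij}(\cdot)$. We ask the corresponding statistical question: how well can the two be separated from finitely many events, and how much motion can the separation tolerate?

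Existing theory treats neighboring problems. Tian et al. (2026) study inference in static networks. Loyal (2024) bounds the error for Lipschitz trajectories in dense binary snapshots. Corneck et al. (2026) prove limit theorems for Poisson dot product networks under Lipschitz-type conditions. The closest semiparametric analysis is that of He et al. (2025), in which positions are static and activities vary. They obtain near-oracle rates under a condition that they relate to the usual fourth-root accuracy requirement on nuisance parameters. We know of no earlier rate for activity in (1.1).

General theory suggests an answer. With $N$ events per node, the usual rate for an $s$-Hölder trajectory is $N^{-s/(2s+1)}$, so the fourth-root requirement is $s>1/2$. Higher-order corrections reach $s>1/4$, and for quadratic functionals of one unknown curve the threshold $1/4$ cannot be improved (Bickel and Ritov, 1988; Birgé and Massart, 1995). We show that a well-spread network does better. Its threshold is $m^{4s}\asymp N$, where $m=nN$ is the order of the number of events in the whole network.

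There are three contributions, made precise in Section 3.

1. **A confounding that identifiability does not detect.** Fast independent motion of all nodes imitates lower activity on a contracted map. This gives the lower bound $(nN^2)^{-2s/(4s+1)}$ for each activity, and also for their average.

2. **A matching estimator, with inference.** For bounded, well-spread configurations, a polynomial-time estimator attains the minimax exponent for every $s\in(0,1]$. Above the threshold it is root-$N$ consistent and asymptotically normal. With order one event per dyad, the threshold is $s=1/8$.

3. **The role of geometry.** If the other nodes lie on a sphere around the node of interest, the barrier at $1/4$ returns, even when all their parameters are known.

The construction draws on several earlier ideas. Weights that are insensitive to a nuisance parameter to high order appear in Mackey et al. (2018) and Bonhomme et al. (2024). Polynomials are estimated from independent subsamples in Koltchinskii and Li (2023) and Bonhomme et al. (2026). Truncated multiresolution products go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Recovering an unobserved matrix entry from its row and column is cross approximation (Goreinov et al., 1997). The difficulty here is that the weights depend on all the other trajectories, and calibrating them requires inverting a rough, time-varying matrix whose condition number is a power of $N$. We do so by Gaussian elimination in which smaller pivots are handled at coarser time resolutions.

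Section 2 sets out the model, Section 3 states the results, Section 4 constructs the estimator, and Section 5 concludes. The proofs are in the appendices.

## 2 The model and its parameter class

### 2.1 Data structure and notation

The latent dimension $d\ge1$ is fixed. For $1\le i<j\le n$ we observe independent Poisson processes on $[0,1]$ with intensities
$$\lambda_{ij}(t)=\frac Nn K_{ij}(t),\qquad K_{ij}(t)=b_ib_j\,e^{-\|z_i(t)-z_j(t)\|^2},\qquad b_i=e^{\beta_i}. \tag{2.1}$$
The known factor $N/n$ shifts all activities in (1.1) by the same constant, so that each node has order $N$ events. We also use (2.1) to define the unobserved diagonal $K_{jj}=b_j^2$. The node of interest is labeled 1.

### 2.2 Parameter class

Fix $s\in(0,1]$, $\nu\in(0,s/3]$ and a constant $L$ that is sufficiently large in terms of $d$. Let $\Theta$ consist of all parameters satisfying two conditions.

- **(B1)** For all $i,t,t'$, we have $|\beta_i|\le L$, $\|z_i(t)\|\le L$ and $\|z_i(t)-z_i(t')\|\le L|t-t'|^s$.
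- **(B2)** For each $t$ there is a closed ball $\mathcal B_t\ni z_1(t)$ of radius $1/L$ with the following property. Every ball with center in $\mathcal B_t$ and radius $u\in[N^{-\nu},1]$ contains at least $nu^d/L$ of the points $z_j(t)$.

Condition (B2) is what we mean by well spread. The ball is unknown and may move, and $\nu$ may be arbitrarily small. No independence between trajectories is assumed. Limits are taken under

- **(B3)** $N\to\infty$, $N\ge(\log n)^2$ and $n\ge N^{(d+1)\nu}$.

Constants $c,C$ may change from line to line. They depend only on $d,s,\nu,L$ and the number $\eta$ introduced below. All order statements and limits are uniform over $\Theta$.

### 2.3 A symmetry of the averaged intensities

If $\zeta,\zeta'$ are independent standard Gaussian vectors in $\mathbb R^d$, then
$$(1+4\delta^2)^{d/2}\,\mathbb E\exp\Big\{-\big\|\sqrt{1+4\delta^2}\,(x-y)+\delta(\zeta-\zeta')\big\|^2\Big\}=e^{-\|x-y\|^2}. \tag{2.2}$$
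This is an elementary Gaussian integral. It says that adding random motion, dilating the map and raising all activities together leave every mean intensity unchanged. The two models then differ only through correlations between events close in time.

## 3 Separability

Write
$$\varepsilon=(nN^2)^{-2s/(4s+1)}.$$

### 3.1 The limit on separation

**Theorem 3.1.** *Under (B3), there is $c>0$ such that, for large $N$,*
$$\inf_{\hat\beta_1}\sup_{\Theta}\ \mathbb P\big\{|\hat\beta_1-\beta_1|\ge c\,(N^{-1/2}+\varepsilon)\big\}\ge\tfrac14 .$$
*The same bound holds for estimating $n^{-1}\sum_i\beta_i$, with $c\varepsilon$ in place of $c(N^{-1/2}+\varepsilon)$.*

The exponent has a simple interpretation. Motion on the time scale $h$ can have amplitude $h^s$, and by (2.2) it hides a change in activity of order $h^{2s}$. It is revealed by pairs of events that share a node and occur within time $h$. There are about $nN^2h$ such pairs, and solving $h^{2s}=(nN^2h)^{-1/2}$ gives $h^{2s}=\varepsilon$.

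The second assertion matters even for regular paths. For Lipschitz trajectories, the average activity cannot be estimated at the parametric rate $(nN)^{-1/2}$ when $N=o(n^{1/3})$.

### 3.2 Attainability and inference

**Theorem 3.2.** *Assume (B1)–(B3) and fix $\eta>0$. There is a randomized estimator $\hat\beta_1$, depending on $d,s,\nu,L,\eta$ and computable in time polynomial in $n$, $N$ and the number of events, with the following properties.*

*(i) $\hat\beta_1-\beta_1=O_P(N^{-1/2}+N^\eta\varepsilon)$.*

*(ii) If $N^\eta\varepsilon\le N^{-1/2}$, or if $s\ge1/4$, there is a computable standard error $\widehat{\rm se}=O_P(N^{-1/2})$ such that*
$$(\hat\beta_1-\beta_1)/\widehat{\rm se}\ \Rightarrow\ \mathcal N(0,1).$$

The inequality $\varepsilon\le N^{-1/2}$ is equivalent to $(nN)^{4s}\ge N$. The two theorems therefore give a sharp threshold.

**Corollary 3.3.** *Let $N\asymp n^\kappa$ with $\kappa>0$ and $(d+1)\nu\kappa<1$, and put*
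$$s_*=\frac{\kappa}{4(1+\kappa)}.$$
*If $s>s_*$, the minimax rate for $\beta_1$ over $\Theta$ is exactly $N^{-1/2}$, and there are asymptotically valid confidence intervals with length of that order. If $s<s_*$, every estimator is slower by a power of $N$.*

The rate $N^{-1/2}$ is the one available when all other parameters are known. If $n$ grows faster than every power of $N$, subject to (B3), Theorem 3.2 attains it for every $s>0$.

### 3.3 The role of spread

**Proposition 3.4.** *Let nodes $2,\dots,n$ have zero activity parameters and known, fixed positions on the sphere $\|z\|^2=d$. There is $c>0$ such that, for large $N$ and any $n\ge2$, every estimator satisfies*
$$\sup\ \mathbb P\big\{|\hat\beta_1-\beta_1|\ge cN^{-4s/(4s+1)}\big\}\ge\tfrac14,$$
*where the supremum is over $(\beta_1,z_1)$ satisfying (B1) and $\sup_t\|z_1(t)\|\le1/2$.*

For $d=2$, $n\ge8$ and distinct points on the circle, these configurations meet the geometric conditions (A1)–(A3) of Jian et al. (2026). Those conditions therefore do not suffice for root-$N$ estimation below smoothness $1/4$.

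## 4 Estimation

A weighted count of the events of node 1 estimates $b_1\int F_0(z_1(t),t)\,dt$, where $F_0$ is a weighted sum of Gaussian kernels centered at the other nodes. If $F_0$ equaled one near $z_1(t)$, the motion of node 1 would be irrelevant. We choose weights that make this approximately true, and then estimate the error.

> **Algorithm 1. Estimation of one activity parameter**
>
> 1. Divide $[0,1]$ into short windows and split the events at random into parts (Section 4.1).
> 2. In each window, compute pilot positions and weights (Section 4.2).
> 3. Estimate weighted sums of the $b_j$ over the nodes near node 1 (Section 4.5), using the elimination procedure of Sections 4.3 and 4.4.
> 4. Use these sums and the same procedure to correct the weighted count (Section 4.6).

### 4.1 Tuning parameters

We construct the estimator for $s\le1/4$ and any $\nu>0$. For $s\ge1/4$ we use the estimator with $s=1/4$ and $\eta=\nu/2$. Set
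$$c_0=2d+20,\qquad J=\lfloor N^{\min(\eta,\nu,s)/c_0}\rfloor,\qquad r=J^{-2s},\qquad\tau=J^{-4}.$$
Thus $\tau^s=r^2\ge1/J$. Let $q$ be the least integer such that
$$J^q\ge\min\{N^{1/(4s)},\ J^{-c_0}(nN^2)^{1/(4s+1)}\}.$$
It is bounded by a constant. Define the noise levels
$$V=\frac1{Nr^d},\qquad \sigma^2=\frac V{nr^d},\qquad\omega=\frac{\sigma^2}{\tau}.$$
Appendix B.1 checks that
$$rN^{-1/2}\le r^q\le\max(N^{-1/2},N^\eta\varepsilon),\qquad r^q\le J^{-20}, \tag{4.1}$$
$$\sigma^2/r^2\le1/N,\qquad\omega^2J^{(q+1)(1+4s)}\le1,\qquad\sigma^2+V\omega J^{q+1}\le2J^{-14}r^{2q}. \tag{4.2}$$

Assign each event independently and uniformly to one of a large constant number $1/\pi_0$ of *parts*. The parts are independent Poisson networks with intensities $\pi_0\lambda_{ij}$. Each step below uses new parts and is analyzed conditionally on the earlier steps. Divide $[0,1]$ into $J^4$ windows, and fix one window $I=[t_0,t_0+\tau]$ until Section 4.6.

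### 4.2 Initialization

Assign nodes $2,\dots,n$ independently and uniformly to three groups. Given pilot estimates $(\hat b_j,\hat z_j)$, put $x=\hat z_1$ and $\hat\xi_j=(\hat z_j-x)/r$. Let $\mathcal A$ and $\mathcal A'$ be the nodes with $\|\hat\xi_j\|\le1$ in the first and second groups, and let $\mathcal F$ be the whole third group. For a multi-index $\alpha$, let $h_\alpha(y)$ be the coefficient of $u^\alpha$ in the Taylor series of $e^{-\|x+u-y\|^2}$.

**Proposition 4.1.** *The following can be computed in polynomial time, with probability $1-O(J^{-8})$.*

*(i) Pilot estimates such that, after one rigid motion of the true configuration,*
$$\max_j\sup_{t\in I}\big(|\hat b_j-b_j|+\|\hat z_j-z_j(t)\|\big)\le Cr^2 .$$

*(ii) Weights $g$ on $\mathcal A$ and $w$ on $\mathcal F$ such that, for $|\alpha|,|\gamma|\le q+1$,*
$$\sum_{j\in\mathcal A}g_{\alpha j}\hat b_j\hat\xi_j^{\gamma}=1_{\{\alpha=\gamma\}},\qquad\sum_j|g_{\alpha j}|\le C,\qquad|g_{\alpha j}|\le\frac C{nr^d}, \tag{4.3}$$
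$$\frac1n\sum_{l\in\mathcal F}w_{l\gamma}\hat b_lh_\alpha(\hat z_l)=1_{\{\alpha=\gamma\}},\qquad|w_{l\gamma}|\le C, \tag{4.4}$$
*and weights $g'$ on $\mathcal A'$ satisfying (4.3).*

We condition on this event and use the transformed coordinates on $I$.

### 4.3 Local interpolation and elimination

Let $\mathcal H$ denote the matrix functions on $I$, of bounded dimensions, that satisfy
$$\|Y(t)\|\le C,\qquad\|Y(t)-Y(t')\|\le Cr^{-1}|t-t'|^s.$$
This class is closed under sums and products, with a change of constant.

Fix a *depth* $p\le q+1$. Call $f(z,t)$ *regular* if, on $\{\|z-x\|\le2r\}\times I$, its $z$-derivatives of orders $0,\dots,p+1$ are bounded by $C$ and have increments at most $Cr^{-1}(\|z-z'\|+|t-t'|^s)$. With multi-indices of degree at most $p$, define
$$F_\gamma(z,t)=\frac1n\sum_{l\in\mathcal F}w_{l\gamma}b_le^{-\|z-z_l(t)\|^2}.$$
For $j\in\{1\}\cup\mathcal A\cup\mathcal A'$, define a row $R_j$, a square matrix $M$ and a column $\Gamma$ by
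$$R_{j\gamma}=\frac1n\sum_{l\in\mathcal F}w_{l\gamma}K_{jl},\qquad M_{\alpha\gamma}=\sum_{i\in\mathcal A}g_{\alpha i}R_{i\gamma},\qquad\Gamma_\alpha=\sum_{i\in\mathcal A}g_{\alpha i}b_if(z_i(t),t). \tag{4.5}$$
Thus $R_{j\gamma}=b_jF_\gamma(z_j(t),t)$. Everything below also applies with $(\mathcal A',g')$ in place of $(\mathcal A,g)$.

The quantity $R_jM^{-1}\Gamma$ approximates $b_jf(z_j(t),t)$, but $M$ has singular values as small as $r^p$. We therefore eliminate one degree at a time. Start from $(M^{(0)},R^{(0)},\Gamma^{(0)})=(M,R_j,\Gamma)$. At step $k$, separate the indices of degree $k$ from those of higher degree:
$$M^{(k)}=\begin{pmatrix}P_k&B_k\\B_k'&E_k\end{pmatrix},\qquad R^{(k)}=(\rho_k,\rho_k'),\qquad\Gamma^{(k)}=\begin{pmatrix}\theta_k\\\theta_k'\end{pmatrix}.$$
For $k<p$, put
$$M^{(k+1)}=\frac{E_k-B_k'P_k^{-1}B_k}r,\quad R^{(k+1)}=\frac{\rho_k'-\rho_kP_k^{-1}B_k}r,\quad\Gamma^{(k+1)}=\frac{\theta_k'-B_k'P_k^{-1}\theta_k}r. \tag{4.6}$$

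**Proposition 4.2.** *If $f$ is regular, then $M^{(k)},R^{(k)},\Gamma^{(k)}\in\mathcal H$ and $P_k={\rm Id}+O(r)$ for all $k\le p$. Uniformly on $I$,*
$$b_jf(z_j(t),t)=\sum_{k=0}^pr^k\rho_kP_k^{-1}\theta_k+O(r^{p+1}). \tag{4.7}$$

Each division by $r$ amplifies noise. In compensation, the $k$th product in (4.7) is needed only to accuracy $r^{p+1-k}$, so it can be estimated on coarser time bins.

### 4.4 Estimating the elimination

For a random matrix function or signed measure $X$ on $I$, let $\mathfrak n(X)$ be the least $v$ such that ${\rm Var}\int\phi X_{ab}\le v\int\phi^2$ for every entry $X_{ab}$ and every deterministic bounded $\phi$. Then $\sqrt{\mathfrak n}$ is a seminorm.

The counting measure of dyad $(j,l)$ in one part, multiplied by $n/(\pi_0N)$, has mean density $K_{jl}$. Hence a sum $\sum c_{jl}K_{jl}$ over distinct dyads has an unbiased estimate $X$ with
$$\mathfrak n(X)\le C\frac nN\sum c_{jl}^2. \tag{4.8}$$
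This is at most $C/N$ for $R_j$, and at most $C\sigma^2$ for $M$.

For $0\le k\le p$ and $v\ge\sigma^2$, a *$(k,v)$-sketch* of $Y\in\mathcal H$ is a list of random functions $\hat Y_0,\dots,\hat Y_{p-k}$, called layers, such that for each $u$
$$\Big\|Y-\sum_{i\le u}\mathbb E\hat Y_i\Big\|_\infty\le Cr^{u+1},\qquad\mathfrak n(\hat Y_u)\le Cv\,r^{-2k}(1+\omega J^{u+k}). \tag{4.9}$$
Sketches can be added layer by layer, and a known constant is a sketch with one nonzero layer.

**Proposition 4.3.** *Sketches admit the following operations.*

*(i) A random measure with $\mathfrak n\le Cv$, whose mean density is uniformly within $Cr^{p+1}$ of $Y\in\mathcal H$, yields a $(0,v)$-sketch of $Y$.*

*(ii) If $Y/r\in\mathcal H$ and $k<p$, a $(k,v)$-sketch of $Y$ yields a $(k+1,v)$-sketch of $Y/r$.*

*(iii) Independent $(k,v)$- and $(k,v')$-sketches of $Y$ and $Y'$ yield layers for $YY'$ that satisfy the first bound in (4.9), and whose $u$th member has*
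$$\mathfrak n\le Cr^{-2k}\big\{(v+v')(1+\omega J^{u+k})+vv'J^{u+k}/\tau\big\}.$$
*If one of $v,v'$ equals $\sigma^2$, these layers form a $(k,\max(v,v'))$-sketch.*

*(iv) If $P\in\mathcal H$ and $P={\rm Id}+O(r)$, a bounded number of independent $(k,\sigma^2)$-sketches of $P$ yield a $(k,\sigma^2)$-sketch of $P^{-1}$.*

*Operations (i) and (ii) are linear, and (iii) is bilinear.*

Applying these operations to (4.6) and (4.7) gives the basic estimator.

**Proposition 4.4.** *Let $f$ be regular. Suppose that each part supplies a $(0,\sigma^2)$-sketch of $M$, a $(0,v)$-sketch of $R_j$ and a $(0,v')$-sketch of $\Gamma$. From a bounded number of parts one can compute $\hat T$ with*
$$\Big|\mathbb E\hat T-\frac1\tau\int_Ib_jf(z_j(t),t)\,dt\Big|\le Cr^{p+1},$$
$${\rm Var}\,\hat T\le\frac C\tau\Big\{(v+v')(1+\omega J^p)+\frac{vv'J^p}\tau\Big\}.$$
*Given the sketches of $M$, the estimator is bilinear in the sketches of $R_j$ and those of $\Gamma$.*

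### 4.5 Calibration

For $f=1$, the column $\Gamma$ is the unknown constant vector
$$\mu_\alpha=\sum_{j\in\mathcal A}g_{\alpha j}b_j .$$
To estimate it, we first take $f(z,t)=b_je^{-\|z-z_j(t)\|^2}$. The column is then a sum of observable intensities, and the target is $b_j^2$. Averaging over $j$ reduces the noise. Heron's iteration for square roots then passes from averages of $b_j^2$ to averages of $b_j$.

**Proposition 4.5.** *From a bounded number of parts one can compute $\hat\mu$ such that $\|\hat\mu-\mu\|\le Cr^{q+2}$ with probability $1-O(J^{-8})$.*

### 4.6 The estimator

In each window, apply Proposition 4.4 with $j=1$, $p=q$ and $f=(1-F_0)/r$. The column is $\Gamma=(\mu-M_{\cdot0})/r$, which we estimate using $\hat\mu$ and (4.8). Call the result $\hat T_I$.

Let $m_{1l}(I)$ be the count of dyad $(1,l)$ in window $I$ in one further part. Define
$$S=\frac1{\pi_0N}\sum_I\sum_{l\in\mathcal F}w^I_{l0}\,m_{1l}(I),\qquad\hat\beta_1=\log\Big(S+r\tau\sum_I\hat T_I\Big), \tag{4.10}$$
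$$\widehat{\rm se}=\frac{e^{-\hat\beta_1}}{\pi_0N}\Big\{\sum_I\sum_{l\in\mathcal F}(w^I_{l0})^2m_{1l}(I)\Big\}^{1/2}.$$
If any step is undefined, return $\hat\beta_1=0$ and $\widehat{\rm se}=1$.

## 5 Conclusion

For bounded, well-spread configurations, the statistical cost of separating activity from motion has the exponent of $(nN^2)^{-2s/(4s+1)}$. The symmetry (2.2) forces this cost, and Theorem 3.2 shows that no other confounding produces a worse exponent. Because the symmetry moves all nodes together, the whole network supplies evidence against it. This is why inference on a single node remains possible below smoothness $1/4$.

Our estimator uses a large constant number of sample splits and is not proposed as a practical method. We do not claim that its variance is efficient, and the results do not cover the penalized spline estimator of Jian et al. (2026). It remains open whether the factor $N^\eta$ can be removed, and whether the exact root-$N$ rate holds at $s=s_*$.

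**AI Usage Disclosure.** This paper, including its proofs, was produced by an AI system, Anthropic's Claude.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

We use Le Cam's method. Suppose that a mixture of laws from $\Theta$ has $\chi^2$-divergence at most 1 from a fixed law in $\Theta$, and that the target differs from its value under the fixed law by at least $2\Delta$ throughout the mixture. The total variation distance is at most $1/2$. Hence every estimator errs by at least $\Delta$ with probability at least $1/4$ at some parameter.

*The two hypotheses.* Put $x_1=0$. Place $\lfloor(n-1)^{1/d}\rfloor^d$ further points $x_i$ on a regular grid in $[-2,2]^d$, and any remaining points at the origin. The fixed parameter is $\beta_i=0$, $z_i\equiv x_i$, with kernel $K^0$.

Let $H=\lceil(nN^2)^{1/(4s+1)}\rceil$ and $\delta=c_1H^{-s}$, and fix an integer $\ell\ge5/s$. Gauss–Hermite quadrature gives a finitely supported law with the same first $\ell$ moments as $\mathcal N(0,1)$. Let the vectors $\zeta_{ik}\in\mathbb R^d$ be independent, with independent coordinates from this law. With $\varphi(u)=\cos(\pi u/2)1_{\{|u|\le1\}}$, set
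$$\zeta_i(t)=\sum_{k=0}^H\varphi(Ht-k)\zeta_{ik}.$$
The random parameter is
$$z_i(t)=\sqrt{1+4\delta^2}\,x_i+\delta\zeta_i(t),\qquad\beta_i=\frac d4\log(1+4\delta^2).$$

Its increments are at most $C\delta\min(1,H|t-t'|)\le Cc_1|t-t'|^s$, so (B1) holds for small $c_1$. Moreover,
$$\|z_i(t)-x_i\|\le C\delta\le CN^{-2s/5}=o(N^{-\nu}),$$
and the grid spacing is $o(N^{-\nu})$ by (B3). Thus (B2) holds under both hypotheses, with $\mathcal B_t$ centered at $z_1(t)$.

*The divergence.* Since $\sum_k\varphi(Ht-k)^2=1$, the vector $\zeta_i(t)$ has standard Gaussian moments up to order $\ell$. Taylor's theorem and (2.2) give
$$|\mathbb EK_{ij}(t)-K^0_{ij}|\le C\delta^{\ell+1}.$$
Also $|K_{ij}(t)-K_{ij}^0|\le C\delta$ for every draw. If $K'$ is an independent draw, the Poisson likelihood ratio formula yields
$$1+\chi^2=\mathbb Ee^W,\qquad W=\frac Nn\sum_{i<j}\int_0^1\frac{(K_{ij}-K^0_{ij})(K'_{ij}-K^0_{ij})}{K^0_{ij}}\,dt.$$

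Condition on $K'$. The mean of $W$ is then at most $CnN\delta^{\ell+2}$. Changing one $\zeta_{ik}$ affects $n-1$ dyads on an interval of length at most $2/H$, so it changes $W$ by at most $CN\delta^2/H$.

A function of independent variables with differences bounded by $a_i$ satisfies $\log\mathbb Ee^{W-\mathbb EW}\le\sum a_i^2/8$ (McDiarmid, 1989). There are $n(H+1)$ variables, so
$$\log(1+\chi^2)\le CnN\delta^{\ell+2}+CnN^2\delta^4/H\le o(1)+Cc_1^4.$$
Thus $\chi^2\le1$ for small $c_1$. Every $\beta_i$, and hence their average, differs between the hypotheses by order $\delta^2\asymp\varepsilon$.

Finally, changing only $\beta_1$ by $c_1N^{-1/2}$ gives $\log(1+\chi^2)\le Cc_1^2$. Taking the larger of the two lower bounds completes the proof. ∎

### A.2 Proof of Theorem 3.2

We use the propositions of Section 4, which are proved in Appendix B.

For $s\ge1/4$, the trajectories are also $1/4$-Hölder, and (B3) gives $N^{\nu/2}(nN^2)^{-1/4}\le N^{-1/2}$. It therefore suffices to treat $s\le1/4$.

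With probability $1-O(J^{-4})$, the conclusions of Propositions 4.1 and 4.5 hold in all windows. Condition on the groups and on the parts used in those propositions.

*The correction.* By (4.4) and the pilot bound, the derivatives of $1-F_0(\cdot,t)$ at $x$ of orders at most $q+1$ are $O(r^2)$. Derivatives of order $q+2$ are bounded. Hence the derivatives of orders at most $q+1$ are $O(r)$ on $\|z-x\|\le2r$. They are also Lipschitz in $z$ and $s$-Hölder in $t$ with bounded constants. It follows that $f=(1-F_0)/r$ is regular at depth $q$.

The estimate of $\Gamma=(\mu-M_{\cdot0})/r$ has bias $O(r^{q+1})$ and $\mathfrak n\le C\sigma^2/r^2$. Proposition 4.4 thus applies with $v=1/N$ and $v'=\sigma^2/r^2\le J\sigma^2$. By (4.2),
$${\rm Var}\,\hat T_I\le C\tau^{-1}(N^{-1}+r^{2q}).$$
The $\hat T_I$ are conditionally independent. Therefore $r\tau\sum_I\hat T_I$ has variance at most $Cr^2(N^{-1}+r^{2q})$, and its mean is
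$$\sum_I\int_Ib_1\{1-F_0(z_1(t),t)\}\,dt+O(r^{q+2})=b_1-\mathbb ES+O(r^{q+2}).$$
Consequently,
$$S+r\tau\sum_I\hat T_I-b_1=(S-\mathbb ES)+O_P\{r(N^{-1/2}+r^q)\}. \tag{A.1}$$

*The leading term.* The variable $S$ is a linear combination of independent Poisson counts. The coefficients are $O(1/N)$ and the total mean count is $O(N)$, so ${\rm Var}\,S\le C/N$. Together with (A.1), (4.1) and $b_1\ge e^{-L}$, this proves (i).

Since $\mathbb ES=b_1+O(r)$, the Cauchy–Schwarz inequality also gives ${\rm Var}\,S\ge c/N$. The coefficients are therefore negligible relative to the standard deviation, and $S$ is asymptotically normal after standardization.

The statistic $(\pi_0N)^{-2}\sum(w^I_{l0})^2m_{1l}(I)$ has mean ${\rm Var}\,S$ and variance $O(N^{-3})$, so its ratio to ${\rm Var}\,S$ tends to one. Under the condition in (ii), $r^q\le N^{-1/2}$, and the remainder in (A.1) is $o_P(N^{-1/2})$. The delta method proves (ii).

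After initialization, the computation consists of polynomially many operations on step functions with at most $J^{2q+2}$ pieces per window. This number is polynomial in $N$. ∎

### A.3 Proof of Proposition 3.4

Use the construction of A.1 for node 1 alone, with $H=\lceil N^{2/(4s+1)}\rceil$. Compare $(\beta_1,z_1)=(0,0)$ with
$$z_1=\delta\zeta_1,\qquad\beta_1=\frac d2\log(1+2\delta^2)-\frac{2d\delta^2}{1+2\delta^2}=-d\delta^2+O(\delta^4).$$
For Gaussian $\zeta$ and $\|y\|^2=d$,
$$\mathbb Ee^{-\|y-\delta\zeta\|^2}=(1+2\delta^2)^{-d/2}e^{-d/(1+2\delta^2)}.$$
Hence again $\mathbb EK_{1j}=K^0_{1j}+O(\delta^{\ell+1})$. Only $n-1$ dyads and $H+1$ random vectors are now involved. The argument of A.1 gives
$$\log(1+\chi^2)\le CN\delta^{\ell+2}+CN^2\delta^4/H\le o(1)+Cc_1^4.$$
The separation is of order $\delta^2\asymp N^{-4s/(4s+1)}$. ∎

## B Proofs for Section 4

### B.1 Verification of (4.1) and (4.2)

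We have $J^{c_0}\le\min(N^\eta,N^\nu,N^s)\le n$ and $\varepsilon\le N^{-2s}$. The definition of $q$ gives
$$r^q\le\max(N^{-1/2},J^{2sc_0}\varepsilon).$$
This is at most $\max(N^{-1/2},N^\eta\varepsilon)$, and also at most $N^{-s}\le J^{-20}$.

Minimality of $q$ gives $r^{q-1}\ge N^{-1/2}$, which completes (4.1). It also gives $J^{q(1+4s)}\le J^{1-c_0}nN^2$. In particular,
$$\frac1N\le Jr^{2q},\qquad\frac{J^q}{nN^2}\le J^{1-c_0}r^{2q}.$$
Since $V\le J^d/N$ and $\sigma^2\le J^d/(nN)$, we obtain
$$\frac{\sigma^2}{r^2}\le\frac{J^{d+1}}{nN},\qquad\omega^2J^{(q+1)(1+4s)}\le\frac{J^{2d+11-c_0}}n,$$
$$\sigma^2\le\frac{J^{d+1}}nr^{2q},\qquad V\omega J^{q+1}\le J^{2d+6-c_0}r^{2q}.$$
These imply (4.2). ∎

### B.2 Proof of Proposition 4.1

(i) The first step resembles the spectral initialization of Ma et al. (2020). Translate the positions at time $t_0$ to have mean zero, and let $Z$ be the $n\times d$ matrix of these positions. Write $K=K(t_0)$ and $y_j=\beta_j-\|z_j(t_0)\|^2$. Applying (B2) to balls of radius $1/(2L)$ around antipodal points of $\mathcal B_{t_0}$ shows that $Z^\top Z\succeq cn\,{\rm Id}$.

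Let $X,X'$ be the count matrices of two parts on $[t_0,t_0+\tau^2]$, multiplied by $n/(\pi_0N\tau^2)$. Their off-diagonal means are $K_{jl}+O(r^4)$.

The matrix Bernstein inequality (Tropp, 2012) states that a sum of independent centered symmetric $n\times n$ matrices of norm at most 1, with variance parameter $v$, has norm exceeding $a$ with probability at most $2n\exp\{-a^2/(2v+2a/3)\}$. It applies to Poisson counts by Bernoulli approximation, here with $v\le CN\tau^2$. By (B3), $\log n/(N\tau^2)\le N^{-1/2}J^8\le r^8$. Thus, with probability $1-O(1/n)$,
$$\|X-K\|_{\rm op}\le Cnr^4+C\le Cnr^4.$$

Let $\hat K$ minimize $\|X-\hat K\|_{\rm op}$ over positive semidefinite matrices with entries in $[e^{-2L-4L^2},e^{2L}]$. The matrix $K$ is feasible, and every feasible matrix has nuclear norm at most $Cn$. Hence
$$\|\hat K-K\|_F^2\le\|\hat K-K\|_*\|\hat K-K\|_{\rm op}\le Cn^2r^4.$$
The same bound holds for the entrywise logarithms.

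With $Q={\rm Id}-n^{-1}\mathbf 1\mathbf 1^\top$, we have $\frac12Q(\log K)Q=ZZ^\top$. Let $\tilde Z\tilde Z^\top$ be a best positive semidefinite approximation of rank at most $d$ to $\frac12Q(\log\hat K)Q$. The inequality
$$\min_{O\in O(d)}\|\tilde Z-ZO\|_F\le C\,\frac{\|\tilde Z\tilde Z^\top-ZZ^\top\|_F}{\sigma_{\min}(Z)}$$
(Tu et al., 2016, Lemma 5.4) shows that the rows $\tilde z_j$ have root mean square error $O(r^2)$ after an orthogonal transformation.

Next, $y_j$ equals the $j$th row mean of $\log K$ minus half its grand mean. The corresponding estimates $\tilde y_j$ also have root mean square error $O(r^2)$. Project all these estimates onto fixed balls that contain the true values.

For each $j$, maximize
$$\frac1n\sum_{l\ne j}\big\{X'_{jl}(y+2z^\top\tilde z_l)-\exp(y+\tilde y_l+2z^\top\tilde z_l)\big\}$$
over $(y,z)$ in a fixed ball containing the truth. The objective is strongly concave with a constant modulus, because the second moment matrix of $(1,\tilde z_l)$ is bounded below.

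Given $X$, its gradient at $(y_j,z_j(t_0))$ has mean $O(r^2)$ by Cauchy–Schwarz. The scalar Bernstein inequality bounds the fluctuation by $C\{\log n/(N\tau^2)\}^{1/2}\le Cr^2$, simultaneously for all $j$, with probability $1-O(1/n)$. Every maximizer $(\hat y_j,\hat z_j)$ thus has error $O(r^2)$. Set $\hat b_j=\exp(\hat y_j+\|\hat z_j\|^2)$. Positions move by at most $Lr^2$ on $I$, which proves (i).

(ii) Fix points in the unit ball whose square Vandermonde matrix for polynomials of degree at most $q+1$ is invertible. The ball $\mathcal B_{t_0}$ contains a ball of radius $r/4$ that contains $z_1(t_0)$. Scale and translate the fixed points into this smaller ball. Surround each image by a cell of radius $u_0r$, where $u_0$ is a small constant.

By (B2) and a Chernoff bound, every cell contains at least $cnr^d$ nodes from each group, except with probability $Ce^{-cnr^d}$. By (i), these nodes satisfy $\|\hat\xi_j\|\le1$.

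Average the monomials $\hat\xi_j^\gamma$ over the first-group nodes of each cell. The resulting matrix is within $C(u_0+r)$ of the Vandermonde matrix of the fixed points after scaling by $1/4$, an orthogonal transformation and a bounded translation. Such Vandermonde matrices have uniformly bounded inverses. For small $u_0$, so does the matrix of averages. Combining the cell averages with this inverse, and dividing the weight of node $j$ by $\hat b_j$, gives (4.3). The second group gives $g'$ in the same way.

For (4.4), note that $h_\alpha(y)$ is $e^{-\|x-y\|^2}$ times a polynomial with leading term $(2y)^\alpha/\alpha!$. These polynomials form a basis, with uniformly bounded change of basis to and from the monomials. Repeat the construction in $\mathcal B_{t_0}$ with cells of constant radius, each containing at least $cn$ nodes of $\mathcal F$.

Weights with the stated bounds therefore exist. Linear programs that minimize the constants in (4.3) and (4.4) find them. ∎

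### B.3 Proof of Proposition 4.2

Write $[\xi]=(\xi^\alpha)_{|\alpha|\le p}$ as a row, and let $D={\rm diag}(r^{|\alpha|})$. The function $\xi_j(t)=(z_j(t)-x)/r$ lies in $\mathcal H$ and equals $\hat\xi_j+O(r)$. Below, $e$ denotes an element of $\mathcal H$ that may change from line to line.

For regular $f$, Taylor's formula with integral remainder gives
$$f(z_j(t),t)=[\xi_j]D\phi_f+r^{p+1}e, \tag{B.1}$$
where $\phi_f\in\mathcal H$ is the column of Taylor coefficients at $x$.

*Interpolation.* The $F_\gamma$ are regular. By (4.4) and the pilot bound, the matrix $\Phi$ with columns $\phi_{F_\gamma}$ is ${\rm Id}+O(r^2)$. Since $\|r^{p+1}D^{-1}\|\le r$, we can absorb the remainder in (B.1) and write
$$R_j=a_jD\Phi,\qquad a_j=b_j[\xi_j]+r^{p+1}e\,\Phi^{-1}D^{-1}\in\mathcal H.$$
Here $a_j=\hat b_j[\hat\xi_j]+O(r)$. By (4.3), $M=AD\Phi$ with $A\in\mathcal H$ and $A={\rm Id}+O(r)$.

Since $a_jD=b_j[\xi_j]D+r^{p+1}e$, equation (B.1) also gives $b_jf(z_j,t)=a_jD\phi_f+r^{p+1}e$. Summing with the weights $g$ yields
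$$\Gamma=AD\psi,\qquad\psi=\phi_f+r^{p+1}D^{-1}A^{-1}e\in\mathcal H.$$
Therefore
$$R_jM^{-1}\Gamma=a_jD\psi=b_jf(z_j,t)+O(r^{p+1}). \tag{B.2}$$

*Factorization.* Group the indices into blocks by degree. A matrix in $\mathcal H$ of the form ${\rm Id}+O(r)$ factors into a unit block lower triangular matrix and a block upper triangular matrix. Both factors lie in $\mathcal H$ and equal ${\rm Id}+O(r)$, because the factorization is smooth near the identity.

Write $A=\Lambda_1U_1$ in this way. Passing to $D^{-1}U_1D$ multiplies each entry of $U_1$ by a nonnegative power of $r$. We may therefore also factor $D^{-1}U_1D\Phi=\Lambda_2U$. Similarly, $D\Lambda_2D^{-1}\in\mathcal H$. With $\Lambda=\Lambda_1D\Lambda_2D^{-1}$, we obtain
$$M=\Lambda DU,\qquad R_j=\tilde aDU,\qquad\Gamma=\Lambda D\tilde\psi,$$
where $\tilde a=a_jA^{-1}\Lambda$ and $\tilde\psi=U\Phi^{-1}\psi$ lie in $\mathcal H$.

Eliminating the leading block of such a product removes the leading block from each factor. Let the subscript $\ge k$ denote restriction to degrees at least $k$, and put $D_k=r^{-k}D_{\ge k}$. Then
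$$M^{(k)}=\Lambda_{\ge k}D_kU_{\ge k},\qquad R^{(k)}=\tilde a_{\ge k}D_kU_{\ge k},\qquad\Gamma^{(k)}=\Lambda_{\ge k}D_k\tilde\psi_{\ge k}.$$
All three lie in $\mathcal H$, and $P_k=U_{kk}={\rm Id}+O(r)$.

Finally, block inversion gives
$$R^{(k)}(M^{(k)})^{-1}\Gamma^{(k)}=\rho_kP_k^{-1}\theta_k+rR^{(k+1)}(M^{(k+1)})^{-1}\Gamma^{(k+1)},$$
with no second term when $k=p$. Iterating this identity and using (B.2) proves (4.7). ∎

### B.4 Proof of Proposition 4.3

Let $\Pi_u$ average over the $J^{2u}$ equal bins of $I$, and put $\Pi_{-1}=0$. The partitions are nested, and $\Pi_u$ does not increase $\mathfrak n$. For $Y\in\mathcal H$,
$$\|Y-\Pi_uY\|_\infty\le Cr^{-1}(\tau J^{-2u})^s=Cr^{u+1}. \tag{B.3}$$

(i) Apply $\Pi_u-\Pi_{u-1}$ to the measure to obtain layer $u$, and use (B.3).

(ii) Take the layers $(\hat Y_0+\hat Y_1)/r,\ \hat Y_2/r,\ \dots,\ \hat Y_{p-k}/r$. Both bounds in (4.9) follow directly.

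(iii) First replace the partial sums $\sum_{i\le u}\hat Y_i$ by their images under $\Pi_u$, and take successive differences as the new layers. Do the same for $Y'$. By (B.3), this preserves (4.9). Layer $u$ is now constant on bins of length $\tau J^{-2u}$, so its pointwise variance is at most $\mathfrak n(\hat Y_u)J^{2u}/\tau$. Its mean is $O(r^u)$.

Define layer $u$ of the product as
$$\sum_{i+i'=u}\hat Y_i\hat Y'_{i'}.$$
By independence, the sum of layers $0,\dots,u$ has mean
$$\sum_{i\le u}\mathbb E\hat Y_i\,\{Y'+O(r^{u-i+1})\}=YY'+O(r^{u+1}).$$

For the noise bound it suffices to consider scalar entries. Split each factor into its mean and its centered part. Bound the product of the centered parts by conditioning on the factor with the coarser bins. This gives
$$\mathfrak n(\hat Y_i\hat Y'_{i'})\le C\,\mathfrak n(\hat Y_i)+C\,\mathfrak n(\hat Y'_{i'})+\mathfrak n(\hat Y_i)\,\mathfrak n(\hat Y'_{i'})\,J^{2\min(i,i')}/\tau.$$

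By symmetry assume $i'\le i$, and put $x_1=\omega J^{i+k}$ and $x_2=\omega J^{i'+k}\le x_1$. It remains to prove
$$r^{-2k}J^{2i'}\max(1,x_1)\max(1,x_2)\le J^{i+i'+k}. \tag{B.4}$$
Recall that $r^{-2k}=J^{4sk}\le J^k$. There are three cases.

- If $x_1\le1$, the left side is at most $J^{k+2i'}$.
- If $x_2\le1<x_1$, the ratio of the left side to the right side is $\omega J^{i'+4sk}\le x_2\le1$.
- If $x_2>1$, the ratio is $\omega^2J^{2i'+k+4sk}$. Since $2i'+k\le p$, this is at most $\omega^2J^{p(1+4s)}\le1$ by (4.2).

This proves (B.4) and the noise bound. If $v'=\sigma^2$, then $vv'/\tau=v\omega$, which gives the last assertion of (iii).

(iv) We have $P^{-1}=\sum_{i=0}^p({\rm Id}-P)^i+O(r^{p+1})$. Apply (iii) repeatedly, with an independent sketch for each factor. ∎

### B.5 Proof of Proposition 4.4

We claim that for each $k\le p$, a bounded number of parts yield a $(k,\sigma^2)$-sketch of $M^{(k)}$, a $(k,v)$-sketch of $R^{(k)}$ and a $(k,v')$-sketch of $\Gamma^{(k)}$. This holds for $k=0$ by assumption.

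Given the claim for $k$, use disjoint collections of parts to obtain an independent sketch for each factor in (4.6). Proposition 4.3(iv) handles $P_k^{-1}$. Each product contains at most one factor whose noise parameter differs from $\sigma^2$, so Proposition 4.3(iii) gives sketches of the three numerators. The quotients lie in $\mathcal H$ by Proposition 4.2. Proposition 4.3(ii) then proves the claim for $k+1$.

Now form the layers of $\rho_kP_k^{-1}\theta_k$ from independent sketches of its factors. Sum the layers, average over $I$, multiply by $r^k$, and sum over $k$. This defines $\hat T$.

The $k$th term has bias $O(r^kr^{p-k+1})=O(r^{p+1})$, and (4.7) gives the bias bound. Averaging a layer $X$ over $I$ gives variance at most $\mathfrak n(X)/\tau$. The multiplier $r^k$ cancels the factor $r^{-2k}$ in Proposition 4.3(iii), which gives the variance bound.

Given the sketches of $M$, the row recursion and the column recursion are each linear. Hence $\hat T$ is bilinear. ∎

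### B.6 Proof of Proposition 4.5

*Step 1: averages of $b_j^2$.* For $j\in\mathcal A$, apply Proposition 4.4 at depth $q+1$, with weights $(\mathcal A',g')$ and the regular function $f(z,t)=b_je^{-\|z-z_j(t)\|^2}$. Then
$$\Gamma_\alpha=\sum_{l\in\mathcal A'}g'_{\alpha l}K_{lj},$$
which has an unbiased estimate with $\mathfrak n\le CV$ by (4.8). We may take $v=v'=V$, and we obtain $\hat T_j$ with $\mathbb E\hat T_j=b_j^2+O(r^{q+2})$. Use the same parts for all $j$.

Let $c_j$ be fixed coefficients with $\sum|c_j|\le C$ and $|c_j|\le C/(nr^d)$. Let $\mathcal G$ be generated by the events on the dyads $\mathcal A'\times\mathcal F$, which determine the sketches of $M$. The remaining input to $\hat T_j$ comes from the dyads $\{j\}\times\mathcal F$ for the row and $\{j\}\times\mathcal A'$ for the column.

These sets of dyads are all disjoint. Hence the $\hat T_j$ are independent given $\mathcal G$. By bilinearity, $\mathbb E(\hat T_j\mid\mathcal G)$ is the same estimator computed from the expected row and column sketches. Those are deterministic, so Proposition 4.4 applies to it with $v=v'=\sigma^2$.

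The law of total variance, the identity $V/(nr^d)=\sigma^2$ and (4.2) now give
$$\begin{aligned}{\rm Var}\sum_jc_j\hat T_j&\le\frac C{nr^d}\max_j{\rm Var}\,\hat T_j+C\max_j{\rm Var}\,\mathbb E(\hat T_j\mid\mathcal G)\\&\le\frac C\tau\big(\sigma^2+V\omega J^{q+1}\big)\le CJ^{-10}r^{2q}.\end{aligned}$$
Since $r^4\ge J^{-2}$, Chebyshev's inequality shows that, with probability $1-O(J^{-8})$,
$$\Big|\sum_jc_j(\hat T_j-b_j^2)\Big|\le Cr^{q+2}. \tag{B.5}$$

*Step 2: square roots.* For $p=0,\dots,q+1$ we construct estimates $\tilde b_j\in[e^{-L},e^L]$ such that
$$\max_\alpha\sum_{j\in\mathcal A}|g_{\alpha j}|(\tilde b_j-b_j)^2\le Cr^{p+1}. \tag{B.6}$$
For $p=0$, the pilot estimates clipped to this interval suffice.

Given (B.6), perform Step 1 on new parts and put
$$\hat\mu_\alpha=\frac12\sum_{j\in\mathcal A}g_{\alpha j}\Big(\tilde b_j+\frac{\hat T_j}{\tilde b_j}\Big).$$
Use (B.5) with $c_j=g_{\alpha j}/\tilde b_j$, together with the identity
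$$\frac12\Big(\tilde b+\frac{b^2}{\tilde b}\Big)-b=\frac{(\tilde b-b)^2}{2\tilde b}.$$
This gives $\|\hat\mu-\mu\|\le Cr^{p+1}$ with probability $1-O(J^{-8})$. For $p=q+1$, this is the proposition.

For $p\le q$, condition on $\hat\mu$. Its coordinates of degree at most $p$ form a deterministic sketch of the column $\Gamma$ for $f=1$. Apply Proposition 4.4 on new parts, at depth $p$, with weights $(\mathcal A,g)$, $v=1/N$ and $v'=\sigma^2$. This gives a new estimate of each $b_j$, $j\in\mathcal A$, with bias $O(r^{p+1})$ and variance at most
$$\frac{C(1+\omega J^q)}{N\tau}\le CJ^5r^{2q}.$$

By Markov's inequality and (4.1), the $|g_{\alpha j}|$-weighted sum of the squared centered errors exceeds $r^{q+2}$ with probability at most $CJ^6r^q\le CJ^{-14}$. Otherwise, after clipping, the left side of (B.6) is at most
$$Cr^{2p+2}+2r^{q+2}\le Cr^{p+2}.$$
This is (B.6) for $p+1$. The number of iterations is bounded, so the total failure probability is $O(J^{-8})$. ∎
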